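\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{conj}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{frontmatter}
\title{Pairwise independence and the approximability of submodular sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximization, under a cardinality constraint, of a sum of arbitrary nonnegative monotone submodular functions that each depend on at most $k$ elements. The correlation gap gives the approximation ratio $1-(1-1/k)^k$. We show that for every fixed $k$ above an absolute constant, a randomized polynomial time algorithm attains $1-(1-1/(k-1))^k-\varepsilon$. Under the Unique Games Conjecture, any larger constant is NP-hard to attain. For the same values of $k$, we show that this threshold is exactly the smallest ratio of the multilinear extension to the pairwise independent extension in dimension $k$. Both lower bounds come from one inequality for a rounding that uses only marginal probabilities and covariances. We close with two examples and a conjecture.
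\end{abstract}
\end{frontmatter}

\section{Introduction}

The correlation gap \cite{CCPV,ADSY} measures how much expected value a set function can lose when a random set is replaced by one with independent elements and the same marginals. For monotone submodular functions it is also a computational threshold. Independence retains a fraction $1-1/e$ of the value, and it is NP-hard to do better under a cardinality constraint \cite{Feige}. Ramachandra and Natarajan \cite{RN} placed a third quantity between the independent value $F$ and the best correlated value $f^+$, namely the best value $f^{++}$ over pairwise independent distributions. They conjectured that $f^+/f^{++}\le 4/3$. This fails for five elements \cite{RNcounter}, and the worst case is again $e/(e-1)$ \cite{Rdim}.

We study the other ratio, $F/f^{++}$, and show that it too is a computational threshold. Suppose the objective is a sum of nonnegative monotone submodular functions of at most $k$ elements each. Linear programming and the correlation gap give the ratio $1-(1-1/k)^k$. This is due to \cite{AS} for coverage functions and follows from \cite{CVZ} in general; see \cite{Du} for a recent treatment. To our knowledge no better ratio has been published for large $k$. We prove that there is an absolute constant $k_0$ such that, for each fixed $k\ge k_0$, the number
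\[
\alpha_k=1-\Big(1-\frac1{k-1}\Big)^k
\]
has the following properties: (a) it is the smallest value of $F/f^{++}$ on $k$ elements, (b) it can be attained up to any $\varepsilon>0$ in randomized polynomial time under a cardinality constraint, and (c) it is NP-hard to exceed by any constant, assuming the Unique Games Conjecture \cite{Khot}. A proof of that conjecture was recently released in \cite{UGT}. The advantage of $\alpha_k$ over $1-1/e$ is asymptotically $3/(2ek)$, three times that of the correlation gap. We do not compute $k_0$, and the value our proof would give is very large.

Semidefinite methods were known to help for coverage with $k=2$ \cite{Man}, where hardness results appear in \cite{AuS}. Since $\alpha_2=1$, these show that (b) needs some restriction on $k$. For coverage with $k=3$, NP-hardness of exceeding $\alpha_3=7/8$ was proved in \cite{CKL}, where the expression $\alpha_k$ also appears in a discussion of integrality gaps. Statement (c) is a direct adaptation of the reduction of Austrin and Mossel \cite{AM}. Our main contribution is Theorem \ref{thm:main}, which gives (a) and (b). Its proof builds on the Poisson clocks of \cite{CCPV}. To meet the cardinality constraint we use the conditioning method of \cite{BRS,RT}.

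\subsection{Preliminaries}

Let $f:2^N\to\mathbb{R}_+$ with $|N|=n$. We write $R+i$ for $R\cup\{i\}$, drop the braces around singletons, and let $f_R(T)=f(R\cup T)-f(R)$. The function is monotone submodular if $f_R(i)$ is nonnegative and nonincreasing in $R$. For $x\in[0,1]^n$, consider $\E f(S)$ over random sets $S$ with $\Pr(i\in S)=x_i$. The multilinear extension $F(x)$ is its value when the elements are mutually independent. The concave closure $f^+(x)$ is its maximum, and the pairwise independent extension $f^{++}(x)$ is its maximum subject to $\Pr(i,j\in S)=x_ix_j$ for $i\ne j$. Thus $F\le f^{++}\le f^+$.

\begin{theorem}\label{thm:cvz}
\cite{CVZ} Every nonnegative monotone submodular function on $n$ elements satisfies $F(x)\ge(1-(1-1/n)^n)f^+(x)$ for all $x\in[0,1]^n$.
\end{theorem}

\section{Submodular Sums and Pairwise Independence}

\begin{definition}
A $k$-local submodular sum is a function $f=f_1+\dots+f_m$ on $2^N$, where each $f_j$ is nonnegative, monotone and submodular, depends on at most $k$ elements, and is given by its table of values.
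\end{definition}

Throughout, $k\ge3$ and $p=1/(k-1)$. On a ground set of $k$ elements, let $\theta^*$ give probability $p-p^2$ to each singleton and $p^2$ to the full set. This distribution is pairwise independent with marginals $p$, and it is a special case of the extremal distributions of \cite{RNtight}. It never produces the empty set. Hence for $f(S)=\min(|S|,1)$ and $x=(p,\dots,p)$,
\begin{equation}\label{eq:tight}
f^{++}(x)=1\qquad\text{and}\qquad F(x)=\alpha_k .
\end{equation}
A short argument shows that this example is nearly the worst in every dimension.

\begin{lemma}\label{lem:alln}
Every nonnegative monotone submodular function on $k\ge3$ elements satisfies $F(x)\ge\big(\alpha_k-\frac1{ek(k-1)}\big)f^{++}(x)$.
\end{lemma}
\begin{proof}
We may assume $f(\emptyset)=0$. By subadditivity some $j$ has $x_jf(j)\ge f^{++}(x)/k$. Under pairwise independence, conditioning on whether $j\in S$ leaves the other marginals unchanged. Apply Theorem \ref{thm:cvz} to $f$ and to $f_{\{j\}}$ on the other $k-1$ elements. With $q=(1-p)^{k-1}\le1/e$ this gives $F(x)\ge(1-q)f^{++}(x)+qx_jf(j)$. It remains to note that $\alpha_k=1-q+qp$.
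\end{proof}

\subsection{A Correlated Rounding}

A relaxation need not return pairwise independent distributions. We therefore transfer a fraction of about $2p$ of each covariance to the rounded set. Negative covariances then increase its value, and the difficulty is to bound the loss from positive ones. The first lemma fixes two functions used in the rounding. Let $Y_v$ be lognormal with mean $1$ and $\operatorname{Var}\ln Y_v=v$, and let $\chi_a(v)=\E e^{-a(Y_v-1)}-1$.

\begin{lemma}\label{lem:profile}
There are constants $c_0>0$ and $a_0,t_0\in(0.9,1)$, and functions $a,z:[1/100,100]\to[0,1]$, such that with $a=a(u)$ and $z=z(u)$:
\begin{enumerate}
\item[(i)] $c_0\le a\le t_0u$, with $z=0$ if $u>10$, and $(a,z)=(a_0,1)$ if $|u-1|\le c_0$;
\item[(ii)] $2u(1-z)\le(\frac12-c_0)(u-1)^2$;
\item[(iii)] $\chi_a(z^2v/a^2)\le v/2-c_0\min(v,v^2)$ for all $v\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
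The identity $\frac d{dv}\E\phi(Y_v)=\frac12\E[Y_v^2\phi''(Y_v)]$ gives
\[
\chi_a'(v)=\tfrac12ae^{a-1}\,\E\big[Y_v\cdot aY_ve^{1-aY_v}\big],\qquad \chi_a''(0)=\tfrac14a^2(2-4a+a^2).
\]
Since $ye^{1-y}<1$ for $y\neq1$, we have $\chi_a'(v)<\frac12ae^{a-1}$ unless $(a,v)=(1,0)$. Also $\chi_a\le e$ for $a\le1$, so only $v\le20$ matters in (iii). The function $(\chi_a(v/a^2)-v/2)/v^2$ extends continuously to $v=0$ and is negative on $[0,20]$ when $a=1$. By compactness the same holds for some $a_0\in(0.9,1)$.

Let $u_0=(1+a_0)/2$. Take $(a,z)=(a_0,1)$ on $[u_0,10]$ and $(a_0,0)$ on $(10,100]$. On $[1/100,u_0)$ take $a=t_0u$ and $z^2=ae^{1-a}$, where $a_0/u_0<t_0<1$. On this last interval the left side of (iii) has derivative less than $1/2$, uniformly for $v\le 20$. If $t_0$ were $1$, we would have there
\[
2u(1-z)\le-2u\ln z=u\int_u^1\frac{1-y}y\,dy<\tfrac12(1-u)^2 .
\]
By compactness the inequality stays uniformly strict for $t_0$ close to $1$. For $u>10$ we have $2u\le(u-1)^2/4$. All the claims now hold for a small enough $c_0$.
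\end{proof}

Let $\sigma\ge5$ be an absolute constant, to be fixed in the proof of Theorem \ref{thm:main}, and let $V=10^5\sigma^2/c_0^2$. Fix a smooth function $\psi_0$ on $[0,\infty)$ with $0\le\psi_0'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\psi(y)=k^{1/10}\psi_0(k^{-1/10}y)$. Given marginals $x$, define
\[
I=\{i:\ p/100\le x_i\le100p\},\qquad a_i=a(x_i/p),\quad z_i=z(x_i/p),\quad w_i=\frac{\sigma z_i}{a_i\sqrt p}\quad(i\in I).
\]
For a centered Gaussian vector $G$ on $I$ with covariance matrix $\Sigma$, let
\begin{equation}\label{eq:xi}
W_i=e^{G_i-\Sigma_{ii}/2},\qquad \xi_i=\frac{a_i}k\big(\psi(W_i)-\E\psi(W_i)\big)\quad(i\in I),\qquad \xi_i=0\quad(i\notin I).
\end{equation}
Then $\E\xi_i=0$, $\E|\xi_i|\le2/k$ and $-a_i/k\le\xi_i\le2k^{-9/10}$. Finally put
\[
\gamma=\frac p{(1-p)^2},\qquad \delta=\frac{2\gamma pk^2}{\sigma^2\,\E[Y_V\psi'(Y_V)]^2}.
\]
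For large $k$ we have $\delta=(2+O(p))/\sigma^2$.

\begin{definition}\label{def:round}
Let $x\in[0,1]^N$ and let $\Gamma$ be a positive semidefinite matrix with $\Gamma_{ii}\le x_i$. Let $\Sigma^0$ be the matrix on $I$ with diagonal entries $V$ and other entries $w_iw_j\Gamma_{ij}$. With probability $\delta$, draw $\xi$ from \eqref{eq:xi} with $\Sigma=\Sigma^0$. Otherwise set $\xi=0$. Given $\xi$, omit each element $i$ independently with probability $(1-x_i)(1-\xi_i)$. The remaining set $\widehat R$ is the correlated rounding of $(x,\Gamma)$.
\end{definition}

The matrix $\Sigma^0$ is positive semidefinite because $w_i^2x_i\le V$. The probabilities are valid for large $k$ because $a_i/k\le x_i$. The set $\widehat R$ has marginals $x$.

\section{Lower Bound for the Rounding with Large $k$}

In this section $|N|=k$, $S$ is an arbitrary random subset of $N$, and $\widehat R$ is the correlated rounding of its marginals and covariance matrix. We prove that $\E f(\widehat R)\ge\alpha_k\E f(S)$ for all monotone submodular $f\ge0$ once $k$ is large.

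Suppose that this fails for infinitely many $k$. The lemmas below concern such counterexamples with $k$ large, and $o(\cdot)$ refers to $k\to\infty$ along them. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants that do not depend on $\sigma$, while $O_\sigma(\cdot)$ may depend on $\sigma$. Normalize so that $f(\emptyset)=0$ and $\E f(S)=1$, and let $g=1-f$. Since $(1-\delta)F(x)<\alpha_k$, we have
\begin{equation}\label{eq:F}
F(x)\le3/4\qquad\text{and}\qquad p\sum_{i\in I}f(i)\le C .
\end{equation}
The second bound holds because the independent set meets $I$ exactly in $\{i\}$ with probability at least $p/C$.

Define the nonnegative quantities
\begin{gather*}
A_R(T)=\sum_{i\in T}f_R(i)-f_R(T),\qquad d_{ij}(R)=f_R(i)-f_{R+j}(i),\\
B(R)=\E f_S(R),\qquad \hat g(R)=\E f_R(S)=g(R)+B(R).
\end{gather*}
Here $A_R(T)$ is nondecreasing in $T$, the matrix $d$ is symmetric with $d_{ij}\le d_{ii}=f_R(i)$, and $B$ is monotone and subadditive. Write $B_i=B(i)$. From $g(R\cup T)\ge-B(R\cup T)$ we obtain
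\begin{equation}\label{eq:cap}
f_R(T)\le\hat g(R)+\sum_{i\in T}B_i .
\end{equation}
Hence $D_i(R)=\hat g(R)+B_i-f_R(i)$ is nonnegative. Moreover $g(R+i)\le\hat g(R+i)\le D_i(R)$. Submodularity and monotonicity also give
\begin{gather}
\sum_{i\in T\setminus j}d_{ij}(R)\le A_R(T)\qquad(j\in T),\label{eq:hunter}\\
\sum_{i\in T}\big(f_R(i)-f_{R\cup Z}(i)\big)+A_{R\cup Z}(T)\le A_R(T)+f_R(Z).\label{eq:context}
\end{gather}
Inequality \eqref{eq:hunter} is the submodular form of Hunter's bound \cite{Hunter} for a star.

\subsection{Poisson Clocks}

Positive covariances are harmful mainly when they come from large realizations of $S$. These realizations also raise the marginals without adding much to $\E f(S)$. We withhold this part of the marginals from the Poisson clocks, and release it at the moment the Gaussian perturbation is applied.

Let $S'\subseteq S\cap I$ be a function of $S$. Put
\[
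b_i=\Pr(i\in S'),\qquad s_i=\E\big[\mathbf 1_{i\in S'}/|S'|\big],\qquad \hat b_i=b_i-s_i,\qquad A(R)=\E A_R(S\setminus S').
\]
Call $S'$ \emph{admissible} if $b_i\le c_1p$ and $s_i\le c_1p^2$ for all $i$. The absolute constant $c_1\le10^{-3}$ is fixed in Lemma \ref{lem:clock}, and the constants $C$ do not depend on it. Fix an admissible $S'$. Let $L=-k\ln(1-p)$ and $\mu=kp=1+p$, and define $\kappa$ by $(1+\kappa)(L+\gamma\mu^2)=\gamma k$. Then $e^{-L}=1-\alpha_k$, $L=1+\frac32p+O(p^2)$ and $\kappa=\frac12p+O(p^2)$. Set $\pi_i=\min(1,100x_i/p)$, $\cB=p\sum_i\pi_iB_i$ and
\[
\beta_i=(1+\kappa)(x_i-\hat b_i)-\frac{\kappa\pi_i}k,\qquad
\ell_i=\begin{cases}x_i,&x_i<p/100,\\-\ln(1-x_i),&i\in I,\\(1+50p)x_i,&x_i>100p,\end{cases}\qquad \omega=\ell-L\beta .
\]
In all cases $e^{-\ell_i}\ge1-x_i$ and $x_i/2\le\beta_i\le(1+p)x_i$. For $i\in I$ let $\zeta_i=x_i-\mu\beta_i$. Direct expansion gives
\begin{equation}\label{eq:omega}
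47px_i\le\omega_i\le49px_i\quad(i\notin I),\qquad \omega_i=\hat b_i+O(p^2),\quad\zeta_i=\hat b_i+O(p^2)\quad(i\in I).
\end{equation}
At $(x_i,\hat b_i)=(p,p/k)$ we have $\beta_i=1/k$ and $\omega_i=\zeta_i=0$. Differentiating gives
\begin{equation}\label{eq:omega2}
|\omega_i|+|\zeta_i|\le C\big(p|x_i-p|+|\hat b_i-p/k|\big)\qquad(i\in I).
\end{equation}

For $\lambda\in\mathbb{R}_+^N$, let $P_\lambda$ be the product distribution of a set $R$ from which $i$ is absent with probability $e^{-\lambda_i}$. Square brackets denote expectations. Then $\partial_iP_\lambda[g]=-P_\lambda[f_R(i)]$ and $\partial_i\partial_jP_\lambda[g]=P_\lambda[d_{ij}]$. Let
\[
\Lambda(R)=\sum_i\beta_if_R(i)-g(R)+3c_1\cB,
\]
and choose $t$ in the interval $[L-\frac{1-t_0}2,L]$ to minimize $\cE=P_{t\beta}[\Lambda]$. We write
\[
P=P_{t\beta},\quad \nu=P_{t\beta+\omega},\quad R_0=R\setminus I,\quad m_i=\nu[f_R(i)],\quad \bar D_i=\nu[D_i(R_0)].
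\]
The slack that will absorb most error terms is
\[
\cS=\cE+\sum_{i\in I}(x_i-p)^2m_i+p\sum_{i\notin I}x_im_i .
\]

\begin{lemma}\label{lem:slack}
The following hold.
\begin{enumerate}
\item[(i)] $\Lambda\ge A+B+\frac{p^2}4\sum_i\big(\pi_iD_i+(1-\pi_i)\hat g\big)\ge0$ at every $R$.
\item[(ii)] $C^{-1}P_{s\beta}(R)\le P_{s\beta+\omega}(R)\le C\,2^{|R\cap I|}P_{s\beta}(R)$ for $s\in[L-\frac{1-t_0}2,L]$. For $0\le s\le1$, the law of $R_0$ under $P_{t\beta+s\omega}$ is pointwise at most $CP$ and at most $C\nu$.
\item[(iii)] $m_i+\bar D_i\ge\nu[g]\ge1/4$, $P[\hat g]\ge1/C$, $\cB+p^2\sum_i\pi_i\bar D_i\le C\cE$, and
\[
\sum_{i\in I}(x_i-p)^2+p^2|N\setminus I|\le C\cS .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\sum_i(x_i-b_i)f_R(i)=A+\E f_R(S\setminus S')\ge A+\hat g-\E f_R(S')$. Since $\hat g\le f_R(i)+D_i$ for every $i$, \eqref{eq:cap} gives $\E f_R(S')\le\sum_is_i(f_R(i)+D_i)+\sum_ib_iB_i$. Therefore
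\[
\sum_i\beta_if_R(i)\ge(1+\kappa)\Big(A+\hat g-\sum_is_iD_i-\sum_ib_iB_i\Big)-\frac\kappa k\sum_i\pi_i(\hat g+B_i-D_i).
\]
The claim follows from admissibility and $0.4p^2\le\kappa/k\le p^2$.

(ii) Adding $\omega$ multiplies the probability that $i$ is absent by $e^{-\omega_i}$, and $\sum_i|\omega_i|=O(1)$. It multiplies the probability that $i$ is present by a factor between $1$ and $1+\omega_i/(s\beta_i)$. By \eqref{eq:omega} this factor lies in $[1,1+O(p)]$ for $i\notin I$ and in $[1-O(p),2]$ for $i\in I$. The same applies to fractions of $\omega$. Under all these distributions, $R\cap I=\emptyset$ has probability at least $1/C$.

(iii) Since $t\beta+\omega\le\ell$, \eqref{eq:F} gives $\nu[g]\ge1/4$. Also $g(R+i)\le D_i(R_0)$, so $m_i\ge\nu[g]-\bar D_i$. By (ii), $CP[\hat g]\ge\nu[\hat g(R_0)]\ge\nu[g]$. Under $P$, the set $R$ can be coupled to contain a set that includes each $i$ independently with probability $\pi_ip/500$. Considering only the outcomes in which that set is a singleton gives $P[B]\ge\cB/1000$. Now (i) and (ii) bound $\cB$, $p^2\sum_i\pi_i\bar D_i$ and $p^2\sum_i(1-\pi_i)$ by $C\cE$. The last claim follows from $1\le4(m_i+\bar D_i)$ and $p\pi_i\le100x_i$.
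\end{proof}

Let $\nu_\xi$ be obtained from $\nu$ by multiplying the probability that $i\in I$ is absent by $1-\xi_i$. We use it for $-a_i/k\le\xi_i\le1/2$, where it is a product distribution because $t\beta_i+\omega_i=\ell_i-(L-t)\beta_i\ge t_0x_i\ge a_i/k$. Let $h(\xi)=\nu_\xi[g]$, and let $\Phi(\Sigma)=\E h(\xi)$ with $\xi$ as in \eqref{eq:xi}. With $y_i=z_ix_i$, define
\[
\cK=\delta\big(\Phi(\Sigma^0)-h(0)\big),\qquad \cN=\gamma\sum_{i\ne j\in I}y_iy_j\,\nu[d_{ij}],\qquad \cR=k\sum_{i\in I}(\hat b_i-p/k)^2m_i .
\]
Thus $\cK$ is the loss caused by the perturbation, and $\cN$ is the first order gain from the terms $-x_ix_j$ in the covariances. The next lemma says that in a counterexample the loss must be large.

\begin{lemma}\label{lem:clock}
If $c_1$ is small enough, there is an absolute constant $c_2>0$ such that
\[
\cK+\cN>c_2\cS+\gamma k\sum_{i\in I}\hat b_im_i-C\cR .
\]
\end{lemma}
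\begin{proof}
By the definition of $\Lambda$,
\[
\frac d{ds}\,e^sP_{\lambda+s\beta}[g]=-e^s\big(P_{\lambda+s\beta}[\Lambda]-3c_1\cB\big).
\]
Apply this from $\lambda=0$ for time $t$, and then from $\nu_\xi$ for time $L-t$, with $\xi$ as in Definition \ref{def:round}. At the end $i$ is absent with probability $e^{-\ell_i}(1-\xi_i)\ge(1-x_i)(1-\xi_i)$. So the final mean of $g$ is at least $\E g(\widehat R)>e^{-L}$. After time $t$, discard $\Lambda\ge0$ in the branch of probability $\delta$, and use Lemma \ref{lem:slack}(ii) in the other branch. The choice of $t$ gives
\[
1<1+e^t\big(\cK+\nu[g]-P[g]\big)-\cE/C+Cc_1\cB .
\]
Since $\cB\le C\cE$, for small $c_1$ we get $\cK>\cE/C+P[g]-\nu[g]$.

By Taylor's theorem, $P[g]-\nu[g]=\sum_i\omega_im_i+\frac12\sum_{i,j}\omega_i\omega_jP_\lambda[d_{ij}]$ at an intermediate point $\lambda$. Lemma \ref{lem:slack}(ii) gives $0\le P_\lambda[d_{ij}]\le C\min(m_i,m_j)$. The negative entries of $\omega$ lie in $I$ and have total size $O(p)$. Hence
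\begin{equation}\label{eq:K}
\cK>\cE/C+\sum_{i\in I}(\omega_i-Ck\omega_i^2)m_i+46p\sum_{i\notin I}x_im_i .
\end{equation}

We next bound $\cN$. Fix $R$, and let $\beta'$ be the restriction of $\mu\beta$ to $I$. Extend all vectors on $I$ by zero. Then
\[
y^{\top}dy=(2y-\beta')^{\top}d\beta'+(y-\beta')^{\top}d(y-\beta').
\]
For the first term use the identity $\sum_{j\in N}d_{ij}\beta_j=f_R(i)+\Lambda(R)-\Lambda(R+i)$, together with $\sum_iy_i\le10\mu$. The first term is then at least
\[
\sum_{i\in I}(2\mu y_i-\mu^2\beta_i)f_R(i)-21\sum_{i\notin I}x_if_R(i)-Cp\sum_{i\in I}\big(\Lambda(R)+\Lambda(R+i)\big).
\]
For the second term, note that $y_i-\beta'_i=\zeta_i-(x_i-y_i)$, that $x_i\ge y_i$, and that $\sum_i|\zeta_i|\le2c_1$. The second term is therefore at least
\[
-\sum_{i\in I}\big(4c_1(x_i-y_i)+k\zeta_i^2\big)f_R(i).
\]

We use these two bounds when $|R\cap I|\le n_*=\lceil\ln\ln k\rceil$, and $d\ge0$ otherwise. Since $p\,\nu(R)\le C\nu(R+i)$ for $i\in I$, Lemma \ref{lem:slack}(ii) shows that the terms with $\Lambda$ contribute $O(\gamma n_*2^{n_*}\cE)=o(\cE)$ to $\cN$. When $|R\cap I|>n_*$, \eqref{eq:cap} gives
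\[
f_R(i)\le B_i+\min_{j\in R\cap I}D_j(R_0)\le B_i+\frac1{n_*}\sum_{j\in R\cap I}D_j(R_0).
\]
So the positive terms omitted on this event total $O(p\cB+p^2n_*^{-1}\sum_{j\in I}\bar D_j)=o(\cE)$. Subtracting the diagonal of $d$, we obtain
\begin{equation}\label{eq:N}
\cN\ge\gamma\sum_{i\in I}\big(2\mu y_i-\mu^2\beta_i-y_i^2-4c_1(x_i-y_i)-k\zeta_i^2\big)m_i-22p\sum_{i\notin I}x_im_i-o(\cE).
\end{equation}

Add \eqref{eq:K} and \eqref{eq:N}. For $i\in I$, the definition of $\kappa$ gives
\[
\omega_i+\gamma(2\mu y_i-\mu^2\beta_i-y_i^2)\ge\gamma k\hat b_i+J(x_i)-2\gamma\mu(x_i-y_i),
\]
where
\[
J(u)=-\ln(1-u)-\gamma ku+\gamma(2\mu u-u^2)+\gamma-\frac{L+\gamma\mu^2}k .
\]
One checks that $J(p)=0$, that $J'(p)=\frac1{1-p}-\gamma(k-2)=0$, and that $J''\ge1-2\gamma$. Lemma \ref{lem:profile}(ii) reads $2p(x_i-y_i)\le(\frac12-c_0)(x_i-p)^2$. So for small $c_1$,
\[
J(x_i)-\gamma(2\mu+4c_1)(x_i-y_i)\ge\tfrac{c_0}2(x_i-p)^2 .
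\]
By \eqref{eq:omega2}, the terms with $\omega_i^2$ and $\zeta_i^2$ total at most $Cp\cS+C\cR$. The lemma follows.
\end{proof}

\subsection{The Gaussian Perturbation}

We now bound $\cK$ from above. The function $h$ is multilinear. For $T\subseteq I$,
\begin{equation}\label{eq:dh}
\partial_Th(\xi)=\prod_{i\in T}(1-\xi_i)^{-1}\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\nu_\xi[g(R\cup T')].
\end{equation}
In particular $|\partial_Th|\le C\nu[f_{R_0}(i)]\le Cm_i$ whenever $i\in T$ and $|T|\le6$. Price's formula \cite{Price} states that
\[
\frac{\partial}{\partial\Sigma_{ij}}\E\phi(G)=\E\,\partial_i\partial_j\phi(G)\qquad(i\neq j)
\]
for smooth $\phi$ with bounded derivatives, where $\Sigma_{ij}$ and $\Sigma_{ji}$ vary together. The first three derivatives of $\xi_i$ in $G_i$ are $O(W_i/k)$. So if the diagonal of $\Sigma$ is at most $V$, and $e_1,\dots,e_s$ are $s\le3$ pairs with union $T$, then
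\begin{equation}\label{eq:dPhi}
|\partial_{e_1}\cdots\partial_{e_s}\Phi(\Sigma)|=O_\sigma\big(k^{-|T|}\min_{i\in T}m_i\big).
\end{equation}
At $\Sigma=V\,\mathrm{Id}$ the $\xi_i$ are independent. There $\Phi=h(0)$, and the choice of $\delta$ gives exactly
\begin{equation}\label{eq:linear}
\delta\,w_iw_j\,\partial_{ij}\Phi(V\,\mathrm{Id})=2\gamma z_iz_j\,\nu[d_{ij}].
\end{equation}

\begin{lemma}\label{lem:sep}
The following hold.
\begin{enumerate}
\item[(i)] Increasing diagonal entries of a covariance matrix, to values at most $V$, changes $\Phi$ by $O_\sigma(k^{-5})$.
\item[(ii)] $h(\xi)-h(0)\le\frac1k\sum_{i\in I}m_i\big((1-\xi_i)^k-1\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The increase adds independent noise to the coordinates of $G$. By multilinearity we may replace the new $\xi_i$ by its conditional mean given $G$. Without the truncation $\psi$, this mean would be the old $\xi_i$. The truncation changes it by $O_\sigma(k^{-10})$ in $L^1$, and $\sum_i|\partial_ih|=O(k)$ by \eqref{eq:F}.

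(ii) We use the greedy bound for a submodular function along a chain, in the continuous form found in \cite{Bach}. Let $\xi(u)$ have coordinates $\max(u,-a_j/k)$, and let $M_i(u)=-\partial_ih(\xi(u))$. Then $M_i(0)=m_i$. By \eqref{eq:dh}, $0\le\partial_i\partial_jh\le-\partial_ih/(1-\xi_j)$ for $j\ne i$. Hence $M_i(u)/(1-u)^{k-1}$ is nondecreasing. Integrating along the path $u\mapsto\min(\xi,\xi(u))$ and using $\partial_i\partial_jh\ge0$ gives
\[
h(\xi)\le h(\xi(-1))-\sum_{i\in I}\int_{-a_i/k}^{\xi_i}M_i(u)\,du,
\]
with equality when $\xi=0$. Therefore
\[
h(\xi)-h(0)\le-\sum_{i\in I}\int_0^{\xi_i}M_i(u)\,du\le-\sum_{i\in I}m_i\int_0^{\xi_i}(1-u)^{k-1}du .\qedhere
\]
\end{proof}

The covariance created by small sets can be removed at little cost.

\begin{lemma}\label{lem:small}
For every $V'>0$ there is $\eta(V')\in(0,1)$, not otherwise depending on $\sigma$, with the following property. Let $T\subseteq(S\cap I)\setminus S'$ be a function of $S$ with $|T|\le\eta(V')k$. Let $\Sigma,\Sigma'$ be covariance matrices with the same diagonal, bounded by $V'$, and with $\Sigma_{ij}-\Sigma'_{ij}=w_iw_j\Pr(i,j\in T)$ for $i\ne j$. Then $\delta(\Phi(\Sigma)-\Phi(\Sigma'))\le c_2\cS/8$.
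\end{lemma}
\begin{proof}
By Price's formula and \eqref{eq:hunter}, the derivative of $\delta\Phi$ along the segment from $\Sigma'$ to $\Sigma$ is at most
\[
Cp\,\E\sum_{i\ne j\in T}W_iW_jd_{ij}(R)\le Cp\,\E\sum_{j\in T}W_j^2A_R(T).
\]
Here $R$ has law $\nu_\xi$ given $G$, and $T$ is independent of $(G,R)$. Sets with $|T|\le1$ contribute nothing.

Given $G$, an element $l\in I$ is present with probability at most $Cp(1+W_l)$. H\"older's inequality then gives $\E[W_j^2\mathbf 1_{Z\subseteq R}]\le C(V',|Z|)\,p^{|Z|}$ for $Z\subseteq I$. Fix $T$ and an integer $s\ge1$. The event $|R\cap I|\le s$ thus contributes at most $C(V',s)P[A_R(T)]$ to $\E[W_j^2A_R(T)]$. On the complement, \eqref{eq:context} gives
\[
A_R(T)\le A_{R_0}(T)+\sum_{l\in R\cap I}f(l)\le A_{R_0}(T)+\frac1s\sum_{l\ne l'\in R\cap I}f(l).
\]
By \eqref{eq:F}, the complement contributes at most $C(V')(P[A_R(T)]+1/s)$. With $\eta=\eta(V')$, the derivative is therefore at most
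\[
C(V',s)\,\eta\,P[A]+C(V')\,s^{-1}p\,\E(|T|-1)_+ .
\]
We have $P[A]\le\cE$. Also, \eqref{eq:cap} implies $(|T|-1)_+\,\hat g\le A_R(T)+\sum_{i\in T}D_i$. By Lemma \ref{lem:slack} this gives $p\,\E(|T|-1)_+\le C\cE$. Choose $s$ large and then $\eta$ small.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $\sigma$ and $k_0$ such that the following holds for all $k\ge k_0$. Let $f$ be a nonnegative monotone submodular function on $k$ elements and let $S$ be any random subset of them. Then the correlated rounding $\widehat R$ of the marginals and covariance matrix of $S$ satisfies
\[
\E f(\widehat R)\ge\alpha_k\,\E f(S).
\]
\end{theorem}
\begin{proof}
Choose, in this order, a large absolute constant $M$, then $\eta_1=\eta(M/c_0^2)$, then $\sigma$ large in terms of $M$ and $\eta_1$, and then $\eta_2=\eta(V)$. Let $S^*=S\cap I$ if $|S\cap I|>\eta_2k$, and $S^*=\emptyset$ otherwise. Put
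\[
q_{ij}=\Pr(i,j\in S^*),\qquad b^*_i=q_{ii},\qquad b^*=\Pr(S^*\ne\emptyset)\le\frac{100p}{\eta_2}.
\]
Let $\Sigma^*$ have diagonal entries $V$ and other entries $w_iw_j(q_{ij}-x_ix_j)$. It is positive semidefinite, because $q$ is and $V\ge\max_iw_i^2x_i+\sum_iw_i^2x_i^2$. For any admissible $S'\subseteq S^*$, Lemma \ref{lem:small} with $T=(S\cap I)\setminus S^*$ gives
\begin{equation}\label{eq:start}
\cK\le\delta\big(\Phi(\Sigma^*)-h(0)\big)+c_2\cS/8 .
\end{equation}
Steps 1 to 4 use one choice of $S'$ to show that $b^*$ is very small. Steps 5 and 6 use a second choice to reach a contradiction.

\begin{enumerate}
\item \emph{The first choice.} Let $H=\{i\in I:\ \sigma^2b_i^*>Mp\}$. Let $S'=S^*\setminus H$ if this set has more than $\eta_1k$ elements, and $S'=\emptyset$ otherwise. Then $b_i\le Mp/\sigma^2$ and $s_i\le b_i/(\eta_1k)$, so $S'$ is admissible for large $\sigma$. Put $\cQ=p^{-1}\sum_ib_i^2m_i$. By \eqref{eq:F} and Cauchy--Schwarz, $\sum_ib_im_i\le C\sqrt{\cQ}$ and $\cR\le C(\cQ+p^2)$.

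For nonempty $T$, \eqref{eq:cap} gives $f_R(T)\le f(T)\le1+\sum_{i\in T}B_i$. Apply this to $T=S^*\setminus S'$, and use $m_i\le CP[f_R(i)]$ from Lemma \ref{lem:slack}(ii). We get
\begin{equation}\label{eq:rest}
\sum_i(b_i^*-b_i)m_i\le C(P[A]+\cB+b^*)\le C\cS+O_\sigma(p).
\end{equation}

\item \emph{Elements outside $H$.} Consider the following covariance matrices,\[
\Sigma^1=(w_iw_jq_{ij}),\qquad \Sigma^2=\big(w_iw_j\Pr(i,j\in S^*\setminus H)\big),\qquad \Sigma^3=\big(w_iw_j\Pr(i,j\in S')\big),
\]
and let $\cH=\delta(\Phi(\Sigma^1)-\Phi(\Sigma^2))$.

The off-diagonal entries of $\Sigma^*-\Sigma^1$ are $-w_iw_jx_ix_j=O_\sigma(p)$. Their first order effect at $V\,\mathrm{Id}$ is $-\cN$ by \eqref{eq:linear}. The off-diagonal entries of $\Sigma^*$ and $\Sigma^1$ are $O_\sigma(b_i^*/p+p)$, and $\sum_ek^{-|e\cup e'|}=O(k^{-2})$ for each pair $e'$. So \eqref{eq:dPhi} and Lemma \ref{lem:sep}(i) give
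\[
\delta\Phi(\Sigma^*)\le\delta\Phi(\Sigma^1)-\cN+O_\sigma\Big(p\sum_ib_i^*m_i+p^2\Big).
\]
The diagonal of $\Sigma^2$ is at most $M/c_0^2$. Lemma \ref{lem:small} with $T=(S^*\setminus H)\setminus S'$ and Lemma \ref{lem:sep}(i) give
\[
\delta\Phi(\Sigma^2)\le\delta\Phi(\Sigma^3)+c_2\cS/8+O_\sigma(p^2).
\]
Under $\Sigma^3$, the variance of $G_i$ is $z_i^2v_i/a_i^2$ with $v_i=\sigma^2b_i/p\le M$. By Lemma \ref{lem:profile}(iii),
\[
\E(1-\xi_i)^k\le\E e^{-k\xi_i}\le1+v_i/2-c_0v_i^2/M+O_\sigma(k^{-10}).
\]
Lemma \ref{lem:sep}(ii) now gives
\[
\delta\big(\Phi(\Sigma^3)-h(0)\big)\le(1+O(p))\sum_ib_im_i-\frac{c_0\sigma^2}M\cQ+O_\sigma(p^2).
\]
Combine these bounds with \eqref{eq:start}, \eqref{eq:rest} and Lemma \ref{lem:clock}, noting that $\gamma k\hat b_i\ge(1-1/(\eta_1k))b_i$. For large $\sigma$ we obtain
\begin{equation}\label{eq:coarse}
c_2\cS/2+\cQ\le\cH+O_\sigma(p^2).
\end{equation}

\item \emph{A crude bound for $H$.} Draw $\xi$ using $\Sigma^1$, and let $\xi^s$ be $\xi$ with its coordinates in $H$ multiplied by $s$. Then
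\begin{equation}\label{eq:hot}
\cH=-\delta\sum_{i\in H}\int_0^1\E\Big[\frac{\xi_i}{1-s\xi_i}\,\nu_{\xi^s}[f_R(i)]\Big]ds .
\end{equation}
For $i\in H$ we have $b_i=0$ and $\delta\,\E|\xi_i|\le Cb_i^*/M$. So \eqref{eq:rest} gives $\cH\le C\cS/M+O_\sigma(p)$. For large $M$, \eqref{eq:coarse} and \eqref{eq:rest} then give
\begin{equation}\label{eq:Op}
\cS+\cQ+\sum_i(b_i^*-b_i)m_i+p\sum_{i\in H}m_i=O_\sigma(p).
\end{equation}

\item \emph{A finer bound for $H$.} The crude bound is wasteful when $f$ is nearly additive on large sets of elements of small value. Let $I_-=\{i\in I:\ m_i\le k^{-1/2}\}$ and $I_+=I\setminus I_-$. By \eqref{eq:Op},
\[
\sum_{j\in I_+}b_j^*\le\sqrt k\sum_j(b_j^*-b_j)m_j+\big(2\sqrt k\,\cQ\big)^{1/2}=o(1).
\]
Since $\E\xi_j^2=O_\sigma(pb_j^*)$, the random variable $\epsilon=\sum_{j\in I_+}(|\omega_j|+|\xi_j|)$ satisfies $\E\epsilon^2=o(1)$.

Let $R'$ have independent elements, distributed as under $\nu$ outside $I$ and as under $P$ on $I_+$, with no element of $I_-$. Its law is at most $CP$. Independently, let $Z$ contain each element of $I_-$ with probability $k^{-4/5}$. Put $\phi_i=\E f_{R'}(i)$ and $\phi_i'=\E f_{R'\cup Z}(i)$. Under $\nu_{\xi^s}$ each element of $I_-$ has probability less than $k^{-4/5}$, so
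\[
\phi_i'-C\epsilon m_i\le\nu_{\xi^s}[f_R(i)]\le\phi_i+C\epsilon m_i .
\]
Substitute this in \eqref{eq:hot}, and use $\E\xi_i=0$ and \eqref{eq:Op}. Then apply \eqref{eq:context} to $T=S^*\cap H$. This gives
\[
\cH\le\frac CM\sum_{i\in H}b_i^*(\phi_i-\phi_i')+o(p)\le\frac CM\big(\E A(R')+b^*\,\E f_{R'}(Z)\big)+o(p).
\]
Here $\E A(R')\le C\cE$ and $\E f_{R'}(Z)\le Ck^{1/5}k^{-1/2}$. For large $M$, \eqref{eq:coarse} now yields $\cS+\cQ=o(p)$.

By Lemma \ref{lem:slack}(iii), $\cB=o(p)$, so $f(i)\le1+B_i\le2$ on $I$. The same lemma shows, for any admissible $S'$, that
\begin{equation}\label{eq:val}
\cS=o(p)\quad\Longrightarrow\quad\sum_{i\in S^*}m_i\ge\frac{|S^*|}4-o(k)\ge\frac{\eta_2k}8\quad\text{whenever }S^*\ne\emptyset .
\end{equation}
Since $\sum_ib_i^*m_i\le C\sqrt{\cQ}+O_\sigma(p)$, we conclude that $kb^*=o(\sqrt p)$.

\item \emph{The second choice.} The last bound shows that $S'=S^*$ is admissible. From now on $t,\nu,m_i,\cS$ and the other quantities refer to this choice. We have $m_i\le2$ on $I$. Put
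\[
\Delta=\frac{b^*-p^2}p,\qquad \cU=\E\big[(k-|S^*|)\mathbf 1_{S^*\ne\emptyset}\big].
\]
Both are $o(\sqrt p)$, and both vanish for $\theta^*$. The numbers $(1-1/k)b^*-\hat b_i$, for $i\in N$, lie in $[0,b^*]$ and sum to $\cU$. Also $(1-1/k)b^*-p/k=\Delta/k$. Hence $\cR\le4\Delta^2+4kb^*\cU$.

Let $\rho=\Sigma^*-V\,\mathrm{Id}$, whose entries are $o(\sqrt p)$, and use the norm $\|\rho\|^2=k^{-2}\sum_{i,j}\rho_{ij}^2$. Let $\Phi''$ be the Hessian of $\Phi$ in the off-diagonal entries at $V\,\mathrm{Id}$. By \eqref{eq:dPhi} and Cauchy--Schwarz, $|\Phi''(\rho',\rho'')|=O_\sigma(\|\rho'\|\|\rho''\|)$ for any directions $\rho',\rho''$. Similarly, by H\"older's inequality, the third derivative in the direction $\rho$ is $O_\sigma(k^{-2}\sum_{i,j}|\rho_{ij}|^3)=o(\|\rho\|^2)$. By \eqref{eq:linear}, the first order term of $\delta(\Phi(\Sigma^*)-h(0))$ is
\[
\gamma\sum_{i\ne j}z_iz_jq_{ij}\nu[d_{ij}]-\cN\le\gamma\,\E\Big[(|S^*|-1)\sum_{i\in S^*}m_i\Big]-\cN\le\gamma k\sum_i\hat b_im_i-\cT-\cN,
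\]
where $\cT=\frac\gamma2\E\big[(k-|S^*|)\sum_{i\in S^*}m_i\big]$. Lemma \ref{lem:clock} and \eqref{eq:start} therefore give
\begin{equation}\label{eq:fine}
c_2\cS/2+\cT<C\Delta^2+Ckb^*\cU+\tfrac\delta2\Phi''(\rho,\rho)+o(\|\rho\|^2).
\end{equation}
The right side is $o(p)$. So \eqref{eq:val} applies, and $\cT\ge\eta_2\,\cU/16$.

\item \emph{The second order term.} Let $I_0=\{i:\ |x_i-p|\le c_0p\}$. By Lemma \ref{lem:slack}(iii), $p^2(k-|I_0|)\le C\cS$. Let $\rho^0$ have the entry $\sigma^2\Delta/a_0^2$ at pairs of distinct elements of $I_0$, and zero elsewhere. Then
\[
\|\rho-\rho^0\|^2\le o(p)\frac{k-|I_0|}k+O_\sigma\Big(\sum_{i\ne j}(b^*-q_{ij})^2+\sum_{i,j\in I_0}(x_ix_j-p^2)^2\Big)=o(\cS+\cU),
\]
because the two sums are at most $2kb^*\cU$ and $Cp\cS$.

Let $T\subseteq I_0$ with $|T|\le4$. For $i\in T'\subseteq T$ we have
\[
-B(R_0)-\sum_{j\in(R\cap I)\cup T}B_j\le g(R\cup T')\le D_i(R_0).
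\]
Since $\cS=o(p)$, the terms of \eqref{eq:dh} with $T'\ne\emptyset$ are $o(1)$ on average over $T$. So the average of $\partial_Th(0)$ over the sets $T$ of size $s$ is $(-1)^s\nu[g]+o(1)$. For $i\in I_0$, the first and second derivatives of $\xi_i$ in $G_i$ both have mean $(1+o(1))a_0/k$. The numbers of ordered pairs $(e,e')$ of pairs in $I_0$ with $|e\cup e'|=2,3,4$ are asymptotic to $k^2/2$, $k^3$ and $k^4/4$. Hence
\[
\tfrac\delta2\Phi''(\rho^0,\rho^0)=\frac{\sigma^2\Delta^2}{4a_0^2}\Big((2-4a_0+a_0^2)\,\nu[g]+o(1)\Big)\le-\frac{\sigma^2\Delta^2}{25}.
\]
Replacing $\rho$ by $\rho^0$ in \eqref{eq:fine} costs $o(\Delta^2+\cS+\cU)$. We arrive at
\[
\frac{c_2}2\cS+\frac{\eta_2}{16}\,\cU+\Big(\frac{\sigma^2}{25}-C\Big)\Delta^2<o(1)\cdot(\Delta^2+\cS+\cU).
\]
This strict inequality is impossible when $\sigma^2>25C$ and $k$ is large.\qedhere
\end{enumerate}
\end{proof}

The theorem removes the error term from Lemma \ref{lem:alln} in large dimensions.

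\begin{corollary}\label{cor:pair}
For $k\ge k_0$, every nonnegative monotone submodular function on $k$ elements satisfies $F(x)\ge\alpha_kf^{++}(x)$ for all $x\in[0,1]^k$. Equality holds in \eqref{eq:tight}.
\end{corollary}
\begin{proof}
If $S$ is pairwise independent, then $\Sigma^0$ is diagonal, so the elements of $\widehat R$ are mutually independent.
\end{proof}

\section{Approximation Threshold for Large $k$}

Let $\mathrm{OPT}=\max\{f(T):|T|\le r\}$, where $f$ is a $k$-local submodular sum on $n$ elements and $r$ is part of the input.

\begin{theorem}\label{thm:alg}
Fix $k\ge k_0$ and $\varepsilon>0$. There is a randomized polynomial time algorithm that returns a set of at most $r$ elements with expected value at least $(\alpha_k-\varepsilon)\mathrm{OPT}$.
\end{theorem}
\begin{proof}
Let $\tau>0$ be small in terms of $k$ and $\varepsilon$, and let $d=\lceil\tau^{-2}\rceil$. If $r\le1/\tau$, enumerate all solutions. Otherwise consider the following standard relaxation. Its variables are consistent distributions of the indicators of every $d+k$ elements. After conditioning on any outcome of at most $d$ indicators, the marginals must sum to at most $r$ and the covariance matrix must be positive semidefinite. The objective is $\sum_j\E f_j$. This is a semidefinite program of polynomial size with value at least $\mathrm{OPT}$. As usual, errors from finite precision are absorbed in $\varepsilon$.

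Let $x$ and $\Gamma$ be the current marginals and covariances. While some $j$ has $\sum_i\Gamma_{ij}^2>\tau r$, sample the indicator of $j$ and condition on it, for at most $d$ rounds. The objective is a martingale under this process. Each round increases the mean of $\|x\|_2^2$ by $\sum_i\Gamma_{ij}^2/\Gamma_{jj}>\tau r$, and $\|x\|_2^2\le r$ always. So the expected number of rounds is at most $1/\tau$. With probability at least $1-\tau$ the process therefore ends with $\sum_i\Gamma_{ij}^2\le\tau r$ for all $j$.

Let $\widehat R$ be the correlated rounding of the final pair $(x,\Gamma)$. Its restriction to the $k$ elements of a term $f_j$ is the correlated rounding of the distribution on those elements. Theorem \ref{thm:main} gives $\E f(\widehat R)\ge\alpha_k\mathrm{OPT}$.

We have $|I|\le100r/p$, and Price's formula gives $|\E\xi_i\xi_j|=O_k(|\Gamma_{ij}|)$ for $i\ne j$. When the process ends as above, the variance of $|\widehat R|$ given $(x,\Gamma)$ is thus at most
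\[
r+O_k\Big(\sum_{i,j\in I}|\Gamma_{ij}|\Big)\le r+O_k\big(|I|\sqrt{|I|\tau r}\big)=O_k(\sqrt\tau\,r^2).
\]
Its mean given $(x,\Gamma)$ is always at most $r$. Hence $\E(|\widehat R|-r)_+=O_k(\tau^{1/4}r)$.

If $|\widehat R|>r$, return a uniformly random subset of size $r$. By submodularity its expected value is at least $rf(\widehat R)/|\widehat R|$. That value is at most $\mathrm{OPT}$, so the loss is at most $\mathrm{OPT}\cdot(|\widehat R|-r)/r$. For small $\tau$ the expected loss is at most $\varepsilon\,\mathrm{OPT}$.
\end{proof}

For the matching hardness result we follow \cite{AM}, with convexity in place of folding. We use the low degree influences $\operatorname{Inf}^{\le d}_l$ defined there. They are convex, and they sum to at most $d$ for a function with values in $[0,1]$.

\begin{lemma}\label{lem:mossel}
\cite{Mossel}, \cite[Theorem 2.5]{AM} Let $\Theta$ be a pairwise independent distribution on $[q]^k$ with full support and uniform marginals. For every $\varepsilon>0$ there are $d,\tau>0$ such that the following holds for all $m$. Form strings $s^1,\dots,s^k\in[q]^m$ from $m$ independent samples of $\Theta$. If $\phi:[q]^m\to[0,1]$ has $\operatorname{Inf}_l^{\le d}(\phi)<\tau$ for all $l$, then $|\E\prod_j\phi(s^j)-(\E\phi)^k|\le\varepsilon$.
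\end{lemma}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For every $k\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $\alpha_k+\varepsilon$, even when the $k$-local sum is a weighted coverage function.
\end{theorem}
\begin{proof}
Let $q=k-1$. To sample $\Theta$, draw $S$ from $\theta^*$, write the symbol $1$ on $S$, and write independent uniform symbols from $\{2,\dots,q\}$ elsewhere. With probability $\varepsilon$, replace the result by a uniform string. This $\Theta$ satisfies the hypotheses of Lemma \ref{lem:mossel}.

Take a unique game on a biregular bipartite graph with sides $U_1,U_2$ and label set $[m]$. An edge $uv$ is satisfied if the permutation $\varpi_{uv}$ maps the label of $v\in U_2$ to that of $u\in U_1$. For every $\eta>0$ and a suitable $m$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$ \cite{Khot,KR}. Let $N=U_2\times[q]^m$ and $r=|N|/q$. Choose a random $u\in U_1$, independent random neighbors $v_1,\dots,v_k$ of $u$, and strings $s^1,\dots,s^k$ as in Lemma \ref{lem:mossel}. Let $f(T)$ be the probability that $T$ contains one of the $k$ elements $(v_j,s^j\circ\varpi_{uv_j})$.

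If a labeling $l$ has value at least $1-\eta$, then $T=\{(v,s):s_{l(v)}=1\}$ has size $r$ and $f(T)\ge1-\varepsilon-k\eta$.

Now suppose the game has value at most $\eta$, and let $|T|\le r$. Let $\phi_v(s)$ indicate that $(v,s)\notin T$. Let $\phi_u(s)$ be the average of $\phi_v(s\circ\varpi_{uv})$ over the neighbors $v$ of $u$. Then $1-f(T)=\E_u\E\prod_j\phi_u(s^j)$. Suppose a fraction $\varepsilon$ of the $\phi_u$ have a coordinate of low degree influence at least $\tau$. Label each such $u$ by that coordinate. Label each $v$ at random among its at most $2d/\tau$ coordinates of low degree influence at least $\tau/2$, if there are any. By convexity this satisfies an expected fraction at least $\varepsilon\tau^2/(4d)$ of the edges, which is impossible for small $\eta$. Lemma \ref{lem:mossel} and Jensen's inequality therefore give
\[
1-f(T)\ge\E_u(\E\phi_u)^k-2\varepsilon\ge(1-p)^k-2\varepsilon .
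\]
Since $\varepsilon$ and $\eta$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Two Examples}

The first example uses Theorem \ref{thm:alg}, and the second uses Corollary \ref{cor:pair}.

\begin{example}
\textit{Site selection with local rewards}: We open $r$ sites, and each client can be served from at most $k$ of the candidate sites. A client's reward may be the sum of its few best offers, a budget-additive function, a matroid rank or a joint entropy. For fixed $k\ge k_0$, one algorithm attains $\alpha_k-\varepsilon$ for any mixture of these. Under the Unique Games Conjecture this is optimal already for plain coverage, so none of the richer rewards is harder to approximate. The ratio $f^+/f^{++}$ behaves differently, since there $\min(|S|,1)$ is not the worst function \cite{RNcounter,Rdim}.
\end{example}

\begin{example}
\textit{Distributionally robust optimization}: Suppose each decision $y$ in a finite set has a nonnegative monotone submodular cost $f_y$ on $n\ge k_0$ random elements. The elements are known only to be pairwise independent with marginals $x$. Let $y^*$ minimize $F_y(x)$, the expected cost under mutual independence. Then
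\[
f^{++}_{y^*}(x)\le\frac{F_{y^*}(x)}{\alpha_n}\le\frac1{\alpha_n}\min_yf_y^{++}(x).
\]
This factor is sharp, as shown by a choice between the costs $\min(|S|,1)$ and the constant $\alpha_n$, with all marginals equal to $1/(n-1)$.
\end{example}

Lemma \ref{lem:alln} suggests that the restriction to large dimensions in Corollary \ref{cor:pair} can be removed.

\begin{conj}
For every $n\ge3$, every nonnegative monotone submodular function on $n$ elements satisfies $F(x)\ge\alpha_nf^{++}(x)$ for all $x\in[0,1]^n$.
\end{conj}

\end{document}
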